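\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Eb}{\overline{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}

\title{Order-free areal models and the stability of covariance selection in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian model for areal data should have a sparse precision matrix, equal variances, a parameter $\rho$ equal to the correlation of neighboring regions, and no dependence on an ordering. Dempster's covariance selection supplies such a model on any graph, but as the solution of a global optimization problem that may degenerate as the map grows. We prove that in two dimensions it does not. Take any graph whose balls of radius $r$ have $O(r^2)$ vertices. Prescribe arbitrary nonstationary variances, at most one, and neighbor covariances, which can be completed to a matrix with eigenvalues at least $\delta$. Then, uniformly in the number of regions, the maximum entropy completion has condition number at most $e^{C/\delta}$, has exponentially decaying covariances, and depends exponentially weakly on distant parts of the map. The exponential rate in $1/\delta$ is sharp. So is the geometric condition: stability holds on all graphs of volume growth $O(v)$ if and only if $\sum_r r/v(r)=\infty$. The resulting areal model is computable in linear time to any fixed accuracy. It is the only exactly calibrated family whose likelihood targets the neighbor correlation whatever the other correlations are, and it estimates that correlation at the parametric rate from a single realization.

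\vskip 5mm
\noindent\textbf{Keywords:} Areal data, Conditional autoregression, Covariance selection, Matrix completion, Recurrence
\end{abstract}

\section{Introduction}\label{sec:intro}

Disease counts and many other outcomes are recorded on the regions of a map. Their spatial dependence is usually described by a Gaussian vector $w=(w_1,\ldots,w_k)^T$ indexed by a graph, in which $i\sim j$ when regions $i$ and $j$ share a border. The proper conditional autoregressive (CAR) model \citep{besag} sets $E(w_i\mid w_{-i})$ equal to $\rho$ times the average of the neighboring values. Its precision matrix is sparse, but its variances differ between regions, and $\rho$ bears no simple relation to the correlation of neighbors \citep{wall}.

\citet{dagar} proposed the directed acyclic graph autoregressive (DAGAR) model to remove these defects. They proved that on trees and rectangular grids, with suitable orderings of the regions,
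\begin{equation}\label{eq:cal}
\mathrm{var}(w_i)=1\ \text{ for all } i,\qquad \mathrm{cov}(w_i,w_j)=\rho\ \text{ for all } i\sim j .
\end{equation}
We call a model satisfying (\ref{eq:cal}) \emph{calibrated}. On irregular maps DAGAR is not calibrated in general, and it depends on the ordering. Averaging its precision matrix over all orderings removes this dependence, but the average is not calibrated even on a grid, and its determinant is costly. This leaves the question of whether one model can be calibrated, order-free, sparse and scalable on irregular maps.

There is a classical candidate. Among the Gaussian laws with prescribed variances and neighbor covariances, the one of maximum entropy is the only one whose precision matrix vanishes off the graph \citep{dempster,grone}. The same construction gives the maximum likelihood estimator in a Gaussian graphical model, and \citet{kooper} advocated it for correcting the second moments of CAR models. However, Dempster's theorem concerns one finite matrix. It does not say whether the solution stays well conditioned on large maps, whether distant regions become independent, or whether changing one border alters the coefficients everywhere.

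These questions are understood in two settings. For band matrices and chordal graphs the completion is given by local formulas \citep{dym,grone}; see \citet{waghmare} for kernels on an interval. For translation invariant data on $\mathbb Z^d$, Fourier analysis shows that the maximum entropy spectrum is the reciprocal of a strictly positive polynomial when $d\le2$, while it can have a singular part when $d\ge3$ \citep{woods,lang,ringh}. Irregular maps are neither chordal nor stationary. For the data (\ref{eq:cal}) on a general graph, \citet{cs} proved determinant inequalities, showed that the conditional weights are nonnegative for small $\rho$, and observed that they can otherwise be negative. We know of no bound on the conditioning of the completion that is uniform over large two-dimensional graphs and general data.

We prove such a bound, with no assumption of stationarity, weak dependence or positive weights. It holds on all graphs of a given volume growth exactly when that growth forces the random walk to be recurrent. We then show that the completion is a local function of the map and the data. This yields a linear time algorithm, a version of Dempster's theorem for infinite graphs, and inference that remains valid when the model is misspecified. We also show that the exponentially long range allowed by the bound occurs in every CAR model with nonnegative weights and uniformly strong neighbor correlations.

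The tools come from mathematical physics. We use the ground state representation and exponential weights of \citet{agmon} and \citet{combes}, slowly varying cutoffs as in proofs of the theorem of \citet{mw} \citep[see][for graphs]{cassi}, and an iteration in the manner of \citet{simon}. The new point is that two constraints of the completion problem can replace positivity of the weights. The existence of some nondegenerate completion bounds the precision matrix on average, and the bound on the variances then forces solutions of $Qu=0$ to contract.

\section{Model}\label{sec:model}

\subsection{Markov completions}\label{sec:comp}

Let $\calG=(V,E)$ be a connected graph, finite or infinite, with graph distance $d$ and balls $B(i,r)=\{j: d(i,j)\le r\}$. Disconnected graphs are treated one component at a time. For finite graphs we write $k=|V|$ and assume $k\ge2$ in Sections \ref{sec:rho} and \ref{sec:inf}. Let $\Eb$ be the set of pairs $(i,j)$ with $i=j$ or $i\sim j$. For $U\subseteq V$, the induced subgraph is $\calG_U$, its set of pairs is $\Eb_U$, and $M_U$ is the principal submatrix of a matrix $M$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

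The data are a symmetric array $S=(s_{ij})_{(i,j)\in\Eb}$. We call $S$ \emph{$\delta$-admissible}, for $0<\delta\le 1$, if $s_{ii}\le1$ for all $i$ and some symmetric matrix $S^0\succeq\delta I$ agrees with $S$ on $\Eb$. No upper bound on $\|S^0\|$ is assumed. For example, (\ref{eq:cal}) is $(1-\rho)$-admissible on every graph, with $S^0=(1-\rho)I+\rho 11^T$.

A \emph{Markov completion} of $S$ is a pair $(\Sigma,Q)$ of symmetric matrices such that $\Sigma$ is positive semidefinite and agrees with $S$ on $\Eb$, $Q$ has bounded entries and vanishes off $\Eb$, and $Q\Sigma=I$. We use Dempster's theorem in the following form \citep{dempster,grone}. On a finite graph, data with a positive definite completion have exactly one Markov completion, and $Q$ is the minimizer of $\tr(KS)-\log\det K$ over positive definite $K$ vanishing off $\Eb$.

A \emph{growth function} is a nondecreasing function $v$ on $[1,\infty)$ such that, for some constant $D\ge2$,
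\[
v(r)\ge r,\qquad v(1)\le D,\qquad v(2r)\le Dv(r).
\]
We say that $\calG$ has \emph{growth $v$} if $|B(i,r)|\le v(r)$ for all $i$ and all $r\ge1$. Induced subgraphs inherit this property. If the regions of a planar map have diameter at most $d_0$ and area at least $a_0$, then comparing areas gives growth $Ar^2$ with $A=4\pi d_0^2/a_0$. Higher order neighborhoods, and models with several outcomes per region, only change $A$.

\subsection{Stability}\label{sec:stab}

Our main result bounds the completion without reference to the size of the graph. All proofs are in Appendix \ref{sec:proofs}.

\begin{theorem}\label{th:main}
Let $\calG$ have growth $v$, where
\begin{equation}\label{eq:test}
\sum_{r=1}^\infty \frac{r}{v(r)}=\infty ,
\end{equation}
and let $S$ be $\delta$-admissible. Then $S$ has exactly one Markov completion. There are a constant $C$ depending only on $D$, and a finite $R$ depending only on $v$ and $\delta$, such that
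\begin{equation}\label{eq:main}
\|Q\|\le \frac{C\,v(\delta^{-1/2})}{\delta},\qquad \|\Sigma\|\le C\,v(R),\qquad |\Sigma_{ij}|\le 2^{-\lfloor d(i,j)/R\rfloor}.
\end{equation}
If $v(r)=Ar^2$, one can take $R=e^{C'/\delta}$. If $v(r)=Ar^\alpha$ with $1\le\alpha<2$, one can take $R=C'\delta^{-1/(2-\alpha)}$. Here $C'$ depends only on $A$ and $\alpha$.
\end{theorem}

Hence on a two-dimensional map the condition number is at most $e^{C''/\delta}$, with $C''$ depending only on $A$. Exponential decay is known to follow from sparsity once the condition number is bounded \citep{demko}. The content of Theorem \ref{th:main} is that the condition number is bounded automatically, even if $S^0$ has long range dependence. We show in Section \ref{sec:rho} that the rate $e^{C/\delta}$ cannot be improved. Neither can condition (\ref{eq:test}).

\begin{theorem}\label{th:converse}
Let $v$ be a growth function for which (\ref{eq:test}) fails. Then there are $A\ge 1$ and $\delta>0$, and a sequence of finite graphs of growth $Av$ carrying $\delta$-admissible data, whose Markov completions have $\|\Sigma\|\to\infty$. For every $d\ge3$, there is also such a sequence among the balls of $\mathbb Z^d$.
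\end{theorem}

Thus covariance selection is stable under growth $r^2\log r$ and can fail under growth $r^2\log^{1+\eps}r$. Condition (\ref{eq:test}) is the familiar volume test for recurrence \citep{grigoryan}. Planarity cannot replace it: on a binary tree with root $o$, the completion of (\ref{eq:cal}) is $(\rho^{d(i,j)})$, and $\|\Sigma\|\ge\sum_j\Sigma_{oj}^2$ is unbounded in the depth when $\rho^2>1/2$.

\subsection{Locality and the impact of ordering}\label{sec:loc}

Every entry of $Q$ depends in principle on the whole map. The next result shows how little distant regions matter. In this section $\calG$ has growth $v$ satisfying (\ref{eq:test}), and $c,C>0$ depend only on $v$ and $\delta$.

\begin{theorem}\label{th:local}
Let $U\subseteq V$ be finite. Let $S$ and $S'$ be $\delta$-admissible on $\calG$ and $\calG_U$, with Markov completions $(\Sigma,Q)$ and $(\Sigma',Q')$. Then, for all $a,b\in U$,
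\[
|Q_{ab}-Q'_{ab}|+|\Sigma_{ab}-\Sigma'_{ab}|\le C\Big\{\max_{(i,j)\in\Eb_U}e^{-c\,d(a,i)}|s_{ij}-s'_{ij}|+e^{-c\,d(a,V\setminus U)}\Big\},
\]
where the last term is zero if $U=V$.
\end{theorem}

If two maps and their data agree within distance $r$ of a region, their completions at that region therefore differ by $O(e^{-cr})$. In particular, boundary effects fade exponentially. Locality also settles the cost of the model and its relation to directed models.

\begin{theorem}\label{th:order}
Let $\calG$ be finite, let $S$ be $\delta$-admissible, and let $P$ be the centered Gaussian law of its Markov completion.
\begin{enumerate}
\item[(a)] For $0<\eps<1$, all entries of $Q$ can be computed to within $\eps$ in at most $Ck\{\log(2/\eps)\}^C$ operations.
\item[(b)] Fix any ordering of the regions. Let $P_r$ be the product over $i$ of the conditional laws under $P$ of $w_i$ given the earlier regions in $B(i,r)$, and let $\Sigma_r$ be its covariance matrix. Then
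\[
2\,\mathrm{KL}(P\,\|\,P_r)=\log\det\Sigma_r-\log\det\Sigma\le Cke^{-cr}.
\]
\end{enumerate}
\end{theorem}

The law $P_r$ is the approximation of \citet{vecchia}, and (b) is similar in kind to the bounds of \citet{schafer} for elliptic covariance functions. On a two-dimensional map, $O(\log^2(k/\eps))$ parents per region make each of the $k!$ directed models agree with $P$ to within $\eps$ in total variation. The determinant is then a product of local conditional variances, as it is for DAGAR.

\subsection{Interpretation of $\rho$}\label{sec:rho}

For $0\le\rho<1$, let $(\Sigma(\rho),Q(\rho))$ be the Markov completion of (\ref{eq:cal}). We call it the \emph{calibrated CAR model}. By uniqueness it does not depend on the labels of the regions, and on a tree it is the first order autoregression. Theorems \ref{th:main}, \ref{th:local} and \ref{th:order} apply with $\delta=1-\rho$. So on two-dimensional maps, for every $\rho$, this model is calibrated, order-free, sparse and scalable, and its correlations decay exponentially.

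The bound on its range grows quickly with $\rho$. The next theorem shows that this is a feature of two dimensions shared by all CAR models with nonnegative weights. We measure range by the sum of the correlations with a given region.

\begin{theorem}\label{th:range}
Let $\calG$ be finite with growth $Ar^2$, and suppose that at least $\gamma|U|^{1/2}$ edges leave each set $U$ with $|U|\le k/2$, where $\gamma>0$. Let $w$ be Gaussian, with a positive definite precision matrix that vanishes off $\Eb$ and has nonpositive off-diagonal entries. Suppose that all neighbor correlations lie in $[1-\beta\delta,\,1-\delta]$, where $0<\delta\le 1$ and $\beta\ge1$. Then, for every region $i$,
\[
c\,\min\{k,e^{c/\delta}\}\ \le\ \sum_j\mathrm{corr}(w_i,w_j)\ \le\ e^{C/\delta},
\]
where $c,C>0$ depend only on $A$, $\gamma$ and $\beta$.
\end{theorem}

It has long been observed that a proper CAR model must be almost singular before its neighbor correlations are large \citep{kooper,dagar}. Theorem \ref{th:range} shows that no choice of nonnegative weights gives uniformly strong neighbor correlations at a moderate range.

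It also proves the sharpness claimed above. On the $m\times m$ torus, symmetry gives $Q_{ij}(\rho)=-J$ on every edge, and for $\rho>0$
\[
2|E|J\rho=\tr\{(Q-I)(I-\Sigma)\}=\tr(Q+\Sigma-2I)>0 .
\]
So $J>0$, and $\|\Sigma(\rho)\|\ge 1^T\Sigma(\rho) 1/k\ge ce^{c/(1-\rho)}$ for large $m$.

\section{Inference}\label{sec:inf}

\subsection{A single realization}

Calibration gives $\rho$ a meaning when the model is true. One would also like an estimate of $\rho$ to keep that meaning when the model is false. Say that a family of precision matrices $\widetilde Q(\rho)$, $0\le\rho<1$, \emph{targets the neighbor correlation} if the following holds. For every $\rho_0\in(0,1)$ and every positive definite $\Gamma$ with unit diagonal and with $\Gamma_{ij}=\rho_0$ on all edges, the expected log likelihood $\frac12[\log\det\widetilde Q(\rho)-\tr\{\widetilde Q(\rho)\Gamma\}]$ is maximized at $\rho_0$.

\begin{theorem}\label{th:single}
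Let $\calG$ be finite.
\begin{enumerate}
\item[(a)] The family $Q(\rho)$ targets the neighbor correlation. Conversely, let $\widetilde Q(\rho)$ be a calibrated family, continuous on $[0,1)$ and differentiable on $(0,1)$, with $\widetilde Q(0)=I$. If it targets the neighbor correlation, then $\widetilde Q(\rho)=Q(\rho)$ for all $\rho$.
\item[(b)] Let $\calG$ have growth $v$ satisfying (\ref{eq:test}), and let $\Theta\subset(0,\infty)\times[0,1)$ be a compact rectangle containing $\theta_0=(\sigma_0^2,\rho_0)$. Let $y$ be centered Gaussian with any covariance matrix $\Gamma$ that has $\Gamma_{ii}=\sigma_0^2$ for all $i$, $\Gamma_{ij}=\sigma_0^2\rho_0$ for all $i\sim j$, and $\|\Gamma\|\le K_0$. Let $\hat\theta$ maximize over $\Theta$ the likelihood of the model with covariance $\sigma^2\Sigma(\rho)$. Then, for all $t>0$,
\[
\Pr\big(\|\hat\theta-\theta_0\|>t/\sqrt k\big)\le C/t,
\]
where $C$ depends only on $v$, $\Theta$ and $K_0$.
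\end{enumerate}
\end{theorem}

Part (b) covers an exponential Gaussian process observed on a grid. Part (a) shows that DAGAR does not target the neighbor correlation on a grid, although it is calibrated there, because its precision matrix links the two parents of a region. This is consistent with the downward bias seen in the simulations of \citet{dagar}.

\subsection{Replicated data}

With replicates one can fit the full graphical model, in which all entries of $Q$ on $\Eb$ are free. Standard error bounds \citep{ravikumar} assume that the true precision matrix is sparse, and involve norms of the covariance matrix and of the inverse Fisher information. In two dimensions a lower bound on the true covariance suffices.

\begin{theorem}\label{th:mle}
Let $\calG$ be finite with growth $v$ satisfying (\ref{eq:test}). Observe $n$ independent centered Gaussian vectors with any covariance $\Gamma$ such that $\Gamma\succeq\delta I$ and $\Gamma_{ii}\le1$. Let $(\Sigma^*,Q^*)$ be the Markov completion of the entries of $\Gamma$ on $\Eb$, which is the Kullback--Leibler projection of the truth on the model. There is $C=C(v,\delta)$ such that, if $0<\alpha<1$ and $n\ge C\log(k/\alpha)$, then with probability at least $1-\alpha$ the maximum likelihood estimator exists and
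\[
\|\widehat Q-Q^*\|+\|\widehat\Sigma-\Sigma^*\|\le C\sqrt{\log(k/\alpha)/n}.
\]
\end{theorem}

\section{Discussion}\label{sec:disc}

Covariance selection on a two-dimensional graph is a stable and local operation, and recurrence is the reason. For areal data this means that exact calibration, sparsity and linear cost can be had without ordering the regions.

The results have limitations. The constants grow at least exponentially in $1/(1-\rho)$, and we have not optimized them or tested the algorithm on data. They also depend on the worst growth constant of the map, which is large when small and large regions are mixed. Theorem \ref{th:single} concerns a directly observed field, and we make no corresponding claim for latent effects in a Poisson model. Finally, the lower bound in Theorem \ref{th:range} needs nonnegative weights. We do not know whether it holds for the calibrated CAR model on maps where some of its weights are negative.

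\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Sums over $ab\in E$ count each edge once. Growth $v$ implies that each row of $\Eb$ has at most $D$ entries, and that $v(mr)\le Dm^{\log_2D}v(r)$ for $m\ge1$. Condition (\ref{eq:test}) is equivalent to $\sum_n 4^n/v(2^n)=\infty$.

Let $(\Sigma,Q)$ be a Markov completion of data with $s_{ii}\le1$, so that $|\Sigma_{ij}|\le1$. For finitely supported $f$ we have $f=\Sigma Qf$ and $f^TQf=(Qf)^T\Sigma(Qf)$. Hence $Q$ is positive semidefinite, $|Q_{ab}|\le(Q_{aa}+Q_{bb})/2$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:cs}
(g^Tf)^2\le(g^T\Sigma g)(f^TQf)
\end{equation}
for finitely supported $f$ and $g$. Next, $2\phi_a\phi_b=\phi_a^2+\phi_b^2-(\phi_a-\phi_b)^2$. So for any symmetric matrix $H$ and finitely supported $\phi$,
\begin{equation}\label{eq:ims}
\sum_{a,b}Q_{ab}H_{ab}\phi_a\phi_b=\sum_a\phi_a^2(QH)_{aa}-\sum_{ab\in E}Q_{ab}H_{ab}(\phi_a-\phi_b)^2 .
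\end{equation}
Taking $H=uu^T$, and writing $\phi u$ for the entrywise product, gives
\begin{equation}\label{eq:gs}
(\phi u)^TQ(\phi u)=\sum_a\phi_a^2u_a(Qu)_a-\sum_{ab\in E}Q_{ab}u_au_b(\phi_a-\phi_b)^2 .
\end{equation}

\begin{lemma}\label{lem:cut}
Let $J_{ab}\ge0$ be edge weights, $i$ a vertex, and $0\le n_0<N$ integers. Suppose that the edges inside $B(i,2^{n+1})$ have total weight at most $\kappa v(2^n)$ for $n_0\le n<N$. Put $T=\sum_{n=n_0}^{N-1}4^n/v(2^n)$. Then there is $\phi:V\to[0,1]$ with $\phi_i=1$, with $\phi_a=0$ when $d(i,a)\ge2^N$, and with $\sum_{ab\in E}J_{ab}(\phi_a-\phi_b)^2\le\kappa/T$.
\end{lemma}

\begin{proof}
Let $t_n=4^n/v(2^n)$ and $\psi_n(x)=\min\{1,(2-2^{-n}x)_+\}$, and set $\phi_a=\sum_{n=n_0}^{N-1}(t_n/T)\psi_n(d(i,a))$. Along an edge at most one $\psi_n$ changes. It then changes by $2^{-n}$, and the edge lies inside $B(i,2^{n+1})$. The sum is therefore at most $\sum_n(t_n/T)^24^{-n}\kappa v(2^n)=\kappa/T$.
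\end{proof}

\begin{lemma}\label{lem:decay}
Let $(\Sigma,Q)$ be a Markov completion with $\Sigma_{ii}\le1$ on a graph of growth $v$. Suppose that the hypothesis of Lemma \ref{lem:cut} holds at every vertex for $J_{ab}=|Q_{ab}|$, and that $T\ge4\kappa$. Then, with $R=2^N$ and $C$ depending only on $D$,
\[
|\Sigma_{ij}|\le2^{-\lfloor d(i,j)/R\rfloor},\qquad \|\Sigma\|\le\sup_i\sum_j|\Sigma_{ij}|\le Cv(R).
\]
\end{lemma}

\begin{proof}
Fix $j$ and let $u=\Sigma e_j$, so that $Qu=e_j$. Suppose $d(i,j)\ge R$, and take $\phi$ from Lemma \ref{lem:cut} at $i$. Since $\phi_j=0$, the first sum in (\ref{eq:gs}) vanishes. By (\ref{eq:cs}) with $g=e_i$,
\[
u_i^2\le(\phi u)^TQ(\phi u)\le\tfrac14\max_{a\in B(i,R)}u_a^2 .
\]
Hence $m_n=\sup\{|u_i|:d(i,j)\ge nR\}$ satisfies $m_0\le1$ and $m_n\le m_{n-1}/2$. This is the first claim. The row sums are then at most $\sum_{n\ge0}2^{-n}v((n+1)R)\le Cv(R)$.
\end{proof}

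\subsection{Proof of Theorem \ref{th:main}}

We prove (\ref{eq:main}) for an arbitrary Markov completion. For finite graphs this finishes the proof, by Dempster's theorem. Existence and uniqueness on infinite graphs are proved at the end of Section \ref{sec:plocal}.

Apply (\ref{eq:ims}) with $H=S^0$. Since $Q$ vanishes off $\Eb$, where alone $S^0$ can differ from $\Sigma$, we have $(QS^0)_{aa}=(Q\Sigma)_{aa}=1$. The entrywise product of $Q$ and $S^0-\delta I$ is positive semidefinite, and $|S^0_{ab}|\le1$. Therefore
\begin{equation}\label{eq:key}
\delta\sum_aQ_{aa}\phi_a^2\le\|\phi\|^2+\sum_{ab\in E}|Q_{ab}|(\phi_a-\phi_b)^2 .
\end{equation}
Both sides are continuous on $\ell^2(V)$, so this holds for all square summable $\phi$.

Fix $i$ and $\ell\ge\ell_0=2\sqrt{D/\delta}$, and let $\phi_a=e^{-d(i,a)/\ell}$. Then
\[
\|\phi\|^2\le\sum_{m\ge1}e^{-2(m-1)}v(m\ell)\le Cv(\ell).
\]
On an edge, $|\phi_a-\phi_b|\le(2/\ell)\min\{\phi_a,\phi_b\}$. So the last sum in (\ref{eq:key}) is at most
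\[
\frac{2}{\ell^2}\sum_{ab\in E}(Q_{aa}\phi_a^2+Q_{bb}\phi_b^2)\le\frac{2D}{\ell^2}\sum_aQ_{aa}\phi_a^2\le\frac\delta2\sum_aQ_{aa}\phi_a^2 .
\]
We absorb it into the left side. As $\phi\ge e^{-1}$ on $B(i,\ell)$, we obtain
\begin{equation}\label{eq:avg}
\sum_{a\in B(i,\ell)}Q_{aa}\le\frac{Cv(\ell)}{\delta}\qquad(\ell\ge\ell_0).
\end{equation}
Taking $\ell=\ell_0$ gives $\|Q\|\le D\sup_iQ_{ii}\le Cv(\delta^{-1/2})/\delta$.

Let $n_0$ be the least integer with $2^{n_0}\ge\ell_0$. By (\ref{eq:avg}) and $|Q_{ab}|\le(Q_{aa}+Q_{bb})/2$, the weights $|Q_{ab}|$ satisfy the hypothesis of Lemma \ref{lem:cut} for all $n\ge n_0$, with $\kappa=C/\delta$. By (\ref{eq:test}) there is a least $N$ such that
\[
\sum_{n=n_0}^{N-1}\frac{4^n}{v(2^n)}\ge4\kappa .
\]
Lemma \ref{lem:decay} gives the other two bounds with $R=2^N$. If $v(r)=Ar^2$, then $N=n_0+\lceil4A\kappa\rceil$, so $R\le e^{C'/\delta}$. If $v(r)=Ar^\alpha$ with $1\le\alpha<2$, the terms grow geometrically, so $R\le C'\max\{\delta^{-1/2},\delta^{-1/(2-\alpha)}\}=C'\delta^{-1/(2-\alpha)}$. The bounds remain true when $R$ is increased. \qed

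\subsection{Proof of Theorem \ref{th:converse}}

Write $\calL(f)=\sum_{ab\in E}(f_a-f_b)^2=f^TLf$, where $L$ is the graph Laplacian. It suffices to find an infinite connected graph of growth $Av$, and a constant $g$, such that
\begin{equation}\label{eq:trans}
f_z^2\le g\,\calL(f)\quad\text{for all vertices $z$ and all finitely supported $f$.}
\end{equation}
Indeed, let $U$ be a ball and $Q=gL_U$. By (\ref{eq:trans}), $Q$ is positive definite and $\Sigma=Q^{-1}$ has diagonal entries at most one. If $\Delta$ bounds the degrees, then $\Sigma\succeq\delta I$ with $\delta=1/(2\Delta g)$. So the entries of $\Sigma$ on $\Eb_U$ are $\delta$-admissible, and $(\Sigma,Q)$ is their Markov completion. For $U=B(o,r)$,
\[
\lambda_{\min}(L_U)\le\frac{\calL(1_U)}{|U|}\le\Delta\,\frac{|B(o,r+1)|-|B(o,r)|}{|B(o,r)|}.
\]
The growth is polynomial, so the right side has infimum zero over $r$. Hence $\|\Sigma\|$ is unbounded. On $\mathbb Z^d$ with $d\ge3$, (\ref{eq:trans}) holds with $g$ the diagonal of the Green's function of $L$, which is finite by transience.

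For general $v$ we use a graph of the type introduced by \citet{laakso} and \citet{barlow}. Put $q_n=v(2^n)/2^n\ge1$, so that $\sum_n2^n/q_n<\infty$. Let $p_n$ be the largest power of two not exceeding $\inf_{m\ge n}q_m$. Since $q_{m+1}\le Dq_m$, the ratios $m_n=p_{n+1}/p_n$ are integers between $1$ and $2D$. Also $1/p_n\le2\sum_{m\ge n}1/q_m$, so
\begin{equation}\label{eq:psum}
\sum_n2^n/p_n\le4\sum_m2^m/q_m<\infty .
\end{equation}
Let $\Omega$ be the set of finitely supported sequences $(\omega_j)_{j\ge0}$ with $\omega_j\in\{0,\ldots,m_j-1\}$. For an integer $x\ge1$, let $\nu(x)$ be the exponent of the largest power of two dividing $x$. The vertices are the pairs $(x,\omega)$ with $x\ge1$ and $\omega\in\Omega$. Horizontal edges join $(x,\omega)$ to $(x+1,\omega)$. Vertical edges join $(x,\omega)$ to $(x,\omega')$ when $\omega$ and $\omega'$ differ exactly in coordinate $\nu(x)$. This graph is connected.

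Given $r\ge1$, choose $n$ with $2^{n-1}\le2r<2^n$. In a ball of radius $r$, $x$ ranges over at most $2^n$ consecutive integers, at most one of which has $\nu(x)\ge n$. So only the coordinates $j<n$ and at most one other can vary. The ball has at most $2^n\cdot2D\cdot p_n\le2Dv(2^n)\le2D^3v(r)$ vertices, and we may take $A=2D^3$.

To prove (\ref{eq:trans}), fix $z=(x,\omega)$. Let $\Omega_t$ be the set of sequences that agree with $\omega$ outside the coordinates $\nu(x+1),\ldots,\nu(x+t)$. Let $N_t=|\Omega_t|$, and let $F_t$ be the average of $f(x+t,\cdot)$ over $\Omega_t$. Then $F_0=f_z$, and $F_t=0$ for large $t$.

Pass from $F_{t-1}$ to $F_t$ by first changing the column and then enlarging the set. The first change is an average of $N_{t-1}$ differences of $f$ along distinct horizontal edges. The second is zero, or is an average of $N_t$ terms, each of which is zero or a difference along its own vertical edge in column $x+t$. Hence $(F_{t-1}-F_t)^2\le2\calL_t/N_{t-1}$, where $\calL_t$ is the part of $\calL(f)$ coming from these edges. The edge sets for different $t$ are disjoint, so
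\[
f_z^2\le2\,\calL(f)\sum_{t\ge0}1/N_t .
\]
Any $2^n$ consecutive integers contain every value $\nu<n$. Thus $N_t\ge p_n/p_0$ for $t\ge2^n$, and (\ref{eq:psum}) bounds the last sum uniformly in $z$. \qed

\subsection{Proof of Theorem \ref{th:local}}\label{sec:plocal}

Let $M,\Lambda\ge1$ be upper bounds from (\ref{eq:main}) for the norms of the precision and covariance matrices. They apply to both completions. By (\ref{eq:cs}) with $f=g$, the eigenvalues of $\Sigma_U$ and $\Sigma'$ lie in $[1/M,\Lambda]$.

Put $X=Q'-Q_U$ and $Z=Q_U-\Sigma_U^{-1}$. Then $X$ vanishes off $\Eb_U$, and $\|Z\|\le M$. If all neighbors of $i$ lie in $U$, then row $i$ of $Q_U\Sigma_U$ is $e_i^T$, so row $i$ of $Z$ is zero. Moreover,
\begin{equation}\label{eq:res}
\Sigma_U-\Sigma'=\Sigma_U(X+Z)\Sigma' .
\end{equation}

Let $W$ be the diagonal matrix with entries $e^{-\eta d(a,i)}$, $i\in U$, and let $\Sigma_W=W\Sigma_UW^{-1}$. The entries of $\Sigma_W-\Sigma_U$ are bounded in absolute value by the symmetric array $|\Sigma_{ij}|(e^{\eta d(i,j)}-1)$. Bounding its row sums by (\ref{eq:main}) gives
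\begin{equation}\label{eq:ct}
\|\Sigma_W-\Sigma_U\|\le\sum_{n\ge0}2^{-n}v((n+1)R)\big(e^{\eta(n+1)R}-1\big)\le\frac1{2M^2\Lambda}
\end{equation}
for a sufficiently small $\eta=\eta(v,\delta)>0$, which we fix. In particular $\|\Sigma_W\|\le2\Lambda$.

With $Y=WX$, equation (\ref{eq:res}) becomes
\begin{equation}\label{eq:resw}
W(\Sigma_U-\Sigma')=\Sigma_WY\Sigma'+\Sigma_W(WZ)\Sigma' .
\end{equation}
Take the Frobenius inner product with $Y$. Since $Y$ vanishes off $\Eb_U$, the left side gives $\langle Y,W(S-S')\rangle$, where $S-S'$ is extended by zero off $\Eb_U$. On the right, $\langle Y,\Sigma_UY\Sigma'\rangle\ge\|Y\|_F^2/M^2$, so (\ref{eq:ct}) gives $\langle Y,\Sigma_WY\Sigma'\rangle\ge\|Y\|_F^2/(2M^2)$. Therefore
\[
\|Y\|_F\le2M^2\big\{\|W(S-S')\|_F+2\Lambda^2\|WZ\|_F\big\}.
\]
By (\ref{eq:resw}), also $\|W(\Sigma_U-\Sigma')\|_F\le2\Lambda^2(\|Y\|_F+\|WZ\|_F)$. Since $W_{aa}=1$, these two norms bound row $a$ of $X$ and row $a$ of $\Sigma_U-\Sigma'$.

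Finally, $\sum_ie^{-\eta d(a,i)}\le C$, and the nonzero rows of $Z$ have $d(a,i)\ge d(a,V\setminus U)-1$. Hence
\[
\|W(S-S')\|_F\le C\max_{(i,j)\in\Eb_U}e^{-\eta d(a,i)/2}|s_{ij}-s'_{ij}|,\qquad \|WZ\|_F\le Ce^{-\eta d(a,V\setminus U)/2}.
\]
This proves Theorem \ref{th:local} with $c=\eta/2$. \qed

\medskip
We can now finish Theorem \ref{th:main} for infinite $\calG$. Let $(\Sigma^m,Q^m)$ be the completion of the restriction of $S$ to $B(o,m)$. Apply Theorem \ref{th:local} to the finite graph on $B(o,n)$, with $U=B(o,m)$ and $m<n$. It shows that each entry of $(\Sigma^m,Q^m)$ forms a Cauchy sequence. The limit is a Markov completion, because the entries of $Q^m$ are uniformly bounded and each entry of $Q\Sigma$ is a sum of at most $D$ terms. The proof of Theorem \ref{th:local} used only (\ref{eq:main}), so it applies to any Markov completion on $\calG$, and shows that each one equals this limit.

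\subsection{Proof of Theorem \ref{th:order}}

(a) By Theorem \ref{th:local}, row $a$ of $Q$ is within $\eps/2$, entrywise, of row $a$ of the completion $Q'$ on $U=B(a,C\log(2/\eps))$. This ball has $n\le C\{\log(2/\eps)\}^C$ vertices. The matrix $Q'$ minimizes the self-concordant function $F(K)=\tr(KS)-\log\det K$ over positive definite matrices supported on $\Eb_U$, and $F(I)-F(Q')\le n\log M$.

Newton's method on a self-concordant function reaches accuracy $\eps'$ in a number of steps bounded by a constant times the initial gap, plus $\log_2\log_2(1/\eps')$ \citep[Section 9.6.4]{boyd}. Each step has cost polynomial in $n$. Now $F(K)-F(Q')=\sum(\mu-1-\log\mu)$, where $\mu$ runs over the eigenvalues of $\Sigma'K$. So accuracy $\eps'=c\eps^2$ gives $\|K-Q'\|\le M\max|\mu-1|\le\eps/2$. We repeat this for each of the $k$ rows.

(b) Let $U$ consist of $i$ and the regions before it, and let $b=\Sigma_U^{-1}e_i$. The residual of $w_i$ given the earlier regions is $b^Tw_U/b_i$. Its variance is $\sigma_i^2=1/b_i\in[1/M,1]$. Take $W$ as above with $a=i$. By (\ref{eq:ct}), $\|\Sigma_W^{-1}\|\le2M$, and so $W^{-1}b=(\Sigma_W^T)^{-1}e_i$ has norm at most $2M$. Hence
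\[
\sum_{j:\,d(i,j)>r}b_j^2\le4M^2e^{-2\eta r}.
\]
Deleting these terms changes the residual by a function of the earlier regions, which is independent of the residual and has variance at most $4\Lambda M^2e^{-2\eta r}$. The variance $\sigma_{i,r}^2$ of $w_i$ given the earlier regions in $B(i,r)$ therefore satisfies $0\le\log(\sigma_{i,r}^2/\sigma_i^2)\le4\Lambda M^3e^{-2\eta r}$. By the chain rule, both $2\,\mathrm{KL}(P\,\|\,P_r)$ and $\log\det\Sigma_r-\log\det\Sigma$ equal the sum of these $k$ logarithms. \qed

\subsection{Proof of Theorem \ref{th:range}}

Rescale $w$ to have unit variances, which preserves the hypotheses. Put $J_{ab}=-Q_{ab}\ge0$ on edges, and $\calL_J(f)=\sum_{ab\in E}J_{ab}(f_a-f_b)^2$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. This applies to $Q$ and to its principal submatrices.

\emph{Upper bound.} For an edge $ab$ let $O=V\setminus\{a,b\}$. The Schur complement formula gives, as in \citet[Theorem 7.2]{cs},
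\[
-\frac{\Sigma_{ab}}{1-\Sigma_{ab}^2}=Q_{ab}-Q_{aO}Q_O^{-1}Q_{Ob}\le-J_{ab}.
\]
So $J_{ab}\le1/\delta$. Lemma \ref{lem:decay} applies with $n_0=0$, $\kappa=4A/\delta$ and $N=\lceil16A^2/\delta\rceil$, and gives the upper bound.

\emph{Comparison of energies.} The row sums of $\Sigma$ are at least one, so for the lower bound we may assume that $\delta$ is smaller than any fixed constant. We first show that
\begin{equation}\label{eq:compare}
\calL(f)\le C_1\delta\,\calL_J(f)\quad\text{for all } f .
\end{equation}
From $(Q\Sigma)_{aa}=1$ we get $(Q1)_a=1-\sum_{b\sim a}J_{ab}(1-\Sigma_{ab})\le1$. So (\ref{eq:gs}) with $u=1$ gives $f^TQf\le\calL_J(f)+\|f\|^2$. For an edge $ij$, (\ref{eq:cs}) with $g=e_i-e_j$ then gives
\begin{equation}\label{eq:edge}
(f_i-f_j)^2\le2\beta\delta\,\{\calL_J(f)+\|f\|^2\}.
\end{equation}
By Lemma \ref{lem:cut} with unit weights, there is an integer $R_0=R_0(A,\beta)$ and a cutoff $\phi$ with $\phi_i=1$ that vanishes at distance $R_0$ or more from $i$ and has $\calL(\phi)\le1/(8\beta)$. Put $m=AR_0^2$ and assume $\delta\le1/(8\beta m)$. Call an edge \emph{strong} if its weight is at least $1/(8\beta Am\delta)$.

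Let $F$ be the set reached from $i$ by strong edges inside $B(i,R_0)$. Suppose that $j\notin F$, and take $f=\phi1_F$, so that $f_i-f_j=1$. A strong edge with exactly one end in $F$ leaves the ball, so $f$ vanishes at both of its ends. The strong edges inside $F$ contribute at most $\calL(\phi)/\delta\le1/(8\beta\delta)$ to $\calL_J(f)$. At most $Am$ other edges contribute, and their total is at most $1/(8\beta\delta)$. Also $\|f\|^2\le m\le1/(8\beta\delta)$. Then (\ref{eq:edge}) gives $1\le3/4$, a contradiction.

So the ends of each edge $ij$ are joined by a path of at most $m$ strong edges inside $B(i,R_0)$. Each edge lies on at most $Am$ of these paths. Applying the Cauchy--Schwarz inequality along each path and summing gives (\ref{eq:compare}) with $C_1=8\beta A^2m^3$.

\emph{Lower bound.} Let $h=\Sigma1$, so that $Qh=1$, and let $h$ attain its minimum $h_*$ at $i$. Put $f_a=h_*\Sigma_{ai}/h_a$. Then $0\le f\le1$ and $f_i=1$. Apply (\ref{eq:gs}) with $u=h$ and $\phi=f/h_*$. Since $\phi h=\Sigma e_i$, the left side is $\Sigma_{ii}=1$, and so
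\[
1\ge\|f\|^2/h_*+\calL_J(f).
\]
Thus $\|f\|^2\le h_*$, and $\calL(f)\le C_1\delta$ by (\ref{eq:compare}).

We finish with a level set argument of the kind used by \citet{bk}. Let $f_{(1)}\ge f_{(2)}\ge\cdots$ be the ordered values of $f$, and let $N\ge0$ be an integer with $2^N\le k/2$. For $0\le n<N$, let $f^n$ be $f$ truncated to the interval $[f_{(2^{n+1})},f_{(2^n)}]$, whose length we call $\lambda_n$. For $t$ inside this interval, the set $\{f>t\}$ has between $2^n$ and $2^{n+1}$ elements. Integrating the isoperimetric inequality over $t$ gives
\[
\sum_{ab\in E}|f^n_a-f^n_b|\ge\gamma2^{n/2}\lambda_n .
\]
At most $A2^{n+1}$ terms of this sum are nonzero, so $\calL(f^n)\ge\gamma^2\lambda_n^2/(2A)$. Since $\sum_n\calL(f^n)\le\calL(f)$,
\[
1=f_{(2^N)}+\sum_{n<N}\lambda_n\le\big(h_*/2^N\big)^{1/2}+\big(2AC_1N\delta\big)^{1/2}/\gamma .
\]
Choose $N=\lfloor\min\{\gamma^2/(8AC_1\delta),\log_2(k/2)\}\rfloor$. The last term is then at most $1/2$, so $h_*\ge2^N/4$. \qed

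\subsection{Proof of Theorem \ref{th:single}}

(a) Since $Q(\rho)$ vanishes off $\Eb$, $\tr\{Q(\rho)\Gamma\}=\tr\{Q(\rho)\Sigma(\rho_0)\}$. The expected log likelihood is therefore the same as if the model held at $\rho_0$, and is maximized there.

Conversely, fix $\rho_0\in(0,1)$ and distinct nonadjacent $i,j$. For small $|t|$, the matrix $\Gamma=\widetilde Q(\rho_0)^{-1}+t(e_ie_j^T+e_je_i^T)$ is an allowed truth. The derivative of the expected log likelihood at $\rho_0$ is $-t\,\widetilde Q'_{ij}(\rho_0)$, and it must vanish. So $\widetilde Q_{ij}$ is constant, and equals $\widetilde Q_{ij}(0)=0$. Thus $\widetilde Q(\rho)$ vanishes off $\Eb$, and Dempster's theorem gives $\widetilde Q(\rho)=Q(\rho)$.

(b) For $\theta=(\sigma^2,\rho)$ write $\Sigma_\theta=\sigma^2\Sigma(\rho)$ and $Q_\theta=\Sigma_\theta^{-1}$. By Theorem \ref{th:main}, their eigenvalues lie in a fixed interval $[c,C]$ for $\theta\in\Theta$. Theorem \ref{th:local} with $U=V$, together with sparsity, gives
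\begin{equation}\label{eq:lip}
\|Q_\theta-Q_{\theta'}\|_F\le C\sqrt k\,\|\theta-\theta'\| .
\end{equation}
Let $l(\theta)=\log\det Q_\theta-y^TQ_\theta y$, and let $\mu$ run over the eigenvalues of $Q_\theta\Sigma_{\theta_0}$. As in (a),
\[
E\{l(\theta_0)-l(\theta)\}=\sum(\mu-1-\log\mu)\ge c\|\Sigma_\theta-\Sigma_{\theta_0}\|_F^2\ge ck\|\theta-\theta_0\|^2 .
\]
The last step uses only the entries on $\Eb$, and the fact that $2|E|\ge k$.

Put $\xi(\theta)=l(\theta)-El(\theta)$. The increment $\xi(\theta)-\xi(\theta')$ is a centered Gaussian quadratic form with variance at most $2K_0^2\|Q_\theta-Q_{\theta'}\|_F^2$. The fourth moment of such a form is at most $15$ times its squared variance. So by (\ref{eq:lip}) its $L^4$ norm is at most $C\sqrt k\|\theta-\theta'\|$. The chaining inequality \citep[Corollary 2.2.5]{vdv} bounds the expected oscillation of $\xi$ over a set by $C\sqrt k\int\mathcal D(s)^{1/4}ds$, where $\mathcal D(s)$ is the $s$-packing number of the set and $s$ runs up to its diameter. In a disc of radius $h$ we have $\mathcal D(s)\le C(h/s)^2$. Hence
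\[
E\sup_{\|\theta-\theta_0\|\le h}|\xi(\theta)-\xi(\theta_0)|\le C\sqrt k\,h .
\]
If $h/2<\|\hat\theta-\theta_0\|\le h$, this supremum is at least $ckh^2/4$. By Markov's inequality that has probability at most $C/(\sqrt kh)$. Summing over $h=2^mt/\sqrt k$, $m\ge1$, completes the proof. \qed

\subsection{Proof of Theorem \ref{th:mle}}

Let $\widehat S$ consist of the sample second moments on $\Eb$. There are at most $Dk$ of them. By Bernstein's inequality for products of Gaussian variables, with probability at least $1-\alpha$ each is within $t=C_2\{\log(k/\alpha)/n\}^{1/2}$ of the corresponding entry of $\Gamma$. Here $C_2$ depends only on $D$, and we take $C$ large enough that $Dt\le\delta/2$.

On this event, replacing the entries of $\Gamma$ on $\Eb$ by $\widehat S$ changes $\Gamma$ by at most $Dt$ in operator norm. So $\widehat S/2$ is $\delta/4$-admissible, as are the entries of $\Gamma/2$ on $\Eb$. By Dempster's theorem the maximum likelihood estimator exists and is the Markov completion of $\widehat S$. Theorem \ref{th:local} with $U=V$ bounds each entry of $\widehat Q-Q^*$ by $Ct$, and each row has at most $D$ nonzero entries. Hence $\|\widehat Q-Q^*\|\le Ct$. Finally, $\widehat\Sigma-\Sigma^*=\widehat\Sigma(Q^*-\widehat Q)\Sigma^*$, and Theorem \ref{th:main} bounds the two outer factors. \qed

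\end{document}
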